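\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{standing}{Standing Assumption}
\newtheorem{assumption}[standing]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\SOL}{SOL}

\title{Sharp feasibility guarantees for non-nested solution sets\\ to uncertain variational inequalities}
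\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a-posteriori feasibility certificates for the whole solution set of a variational inequality whose convex constraints are known through $K$ independent scenarios. The certificate of Fabiani, Margellos and Goulart counts all the scenarios needed to reproduce this set, and carries a factor $\ln K$. The sharper scenario bounds developed since then need a consistency property that solution sets lack, because a constraint satisfied by every solution can create new solutions. We prove a certificate that counts only the scenarios needed to cut the solution set. It has leading constant one and no factor $\ln K$, and it needs no monotonicity, non-degeneracy or affine hull assumption. It reduces to the Campi--Garatti bound on consistent problems, and it can be of order $1/K$ when the earlier certificates do not tend to zero. For continuous pseudomonotone mappings, a leave-one-out count bounds from both sides the probability that a new constraint cuts or touches the solution set, and the dimension enters the error only through the codimension of that set. Zero-sum games show that the error terms are optimal up to constants and a logarithm of the complexity, and that the factor $\ln K$ cannot be removed without changing what is counted.
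\end{abstract}

\section{Introduction}

Variational inequalities (VIs) give a common language to constrained optimization, network equilibria and noncooperative games \cite{FP}. Given $\X\subseteq\R^n$ and $F:\X\to\R^n$, the problem VI$(\X,F)$ asks for a point $x^\star\in\X$ with
\begin{equation}\label{eq:VI}
(y-x^\star)^\top F(x^\star)\ge 0\quad\text{for all } y\in\X .
\end{equation}
When further constraints $\X_\delta$ depend on a random parameter $\delta$ of unknown law, one may impose them for $K$ observed scenarios. The resulting VI can have many solutions, and the analyst may have no control over which of them is played or computed.

Fabiani, Margellos and Goulart \cite{FMG} therefore proposed to certify the whole solution set $\Omega_{\delta_K}$. Let $V(\Omega_{\delta_K})$ be the probability that a new scenario excludes at least one solution. Let $s_K$ be the size of a support subsample, that is, of a subsample with the same solution set. Their main result \cite[Th.~1]{FMG} states that
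\begin{equation}\label{eq:FMG}
\PP^K\{V(\Omega_{\delta_K})>\varepsilon(s_K)\}\le\beta
\quad\text{if}\quad
\varepsilon(K)=1,\quad \sum_{h=0}^{K-1}\binom Kh(1-\varepsilon(h))^{K-h}=\beta ,
\end{equation}
where $\varepsilon$ takes values in $[0,1]$. They assume that $F$ is continuous and pseudomonotone, and that all scenario solution sets have the same affine hull as the nominal one. If $\beta$ is split evenly among the terms of the sum, then $K\varepsilon(s)\sim(s+1)\ln K$ for fixed $s$.

We improve both the function $\varepsilon$ and the complexity at which it is evaluated. The difficulty is that solution sets can grow when constraints are added. The analysis in \cite{FMG} is organized around the nestedness identity
\begin{equation}\label{eq:nested}
\Omega_{\delta_{K+1}}=\Omega_{\delta_K}\cap\X_{\delta^{(K+1)}} ,
\end{equation}
stated there as Lemma~4. We show that \eqref{eq:nested} can fail under all the assumptions of that paper, although \eqref{eq:FMG} remains true. A scenario can thus enter a support subsample because it removes solutions or because it creates them. Our certificate counts only scenarios of the first kind.

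\subsection{Literature review and main contributions}

The bound \eqref{eq:FMG} comes from the general theory of Campi, Garatti and Ramponi \cite{CGR}, which was also applied to aggregative games in \cite{FMGagg}. Paccagnan and Campi \cite{PC} treat VIs with a unique solution. Pantazis, Fele and Margellos certify the whole feasible polytope through its number of facets \cite{PFM20,PFM22}, and certify regions around a given equilibrium in \cite{PFM24}.

Bounds without the factor $\ln K$ originate, in the a-posteriori setting, from the wait-and-judge theory \cite{CG18,GC22}; see also \cite{BHMZ} for stable compression schemes. Campi and Garatti \cite{CG23,GC24} removed the non-degeneracy assumption from the upper bound, and Paccagnan and Tirlea \cite{PT} gave an elementary proof of that bound and showed that it is tight. Calafiore obtained exact risk laws for projective rules \cite{Cal26a} and exact worst-case failure probabilities for rules of LP type \cite{Cal26b}. All these results need a structural property, called consistency, preference or projectivity. In its decision form, it says that adding scenarios accepted by the current decision leaves the set of accepted scenarios unchanged. Solution sets of monotone VIs do not have this property. Indeed, the Campi--Garatti bound evaluated at $s_K$ can fail for them with probability arbitrarily close to one (Proposition~\ref{prop:log}).

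Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item For an arbitrary mapping $F$, we bound $V(\Omega_{\delta_K})$ through the size $c$ of a \emph{cutting subsample} and a second parameter $r\le n$ (Theorem~\ref{th:main}). Whenever \eqref{eq:nested} holds, one can take $(c,r)=(s_K,0)$, which sharpens \eqref{eq:FMG} to the Campi--Garatti bound. Without \eqref{eq:nested}, one can have $c=1$ while $s_K$ grows linearly in $K$.
\item For continuous pseudomonotone $F$ and general convex constraints, a leave-one-out test bounds $c$ (Proposition~\ref{prop:cutting}). The same count gives a two-sided estimate that needs no non-degeneracy (Theorem~\ref{th:two}). If the solution set is a polytope, its number of facets and its codimension alone give a certificate.
\item We prove lower bounds for our error terms (Proposition~\ref{prop:sharp}), and show that no certificate depending on $s_K$ alone can avoid the factor $\ln K$ (Proposition~\ref{prop:log}).
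\end{itemize}

Several of our tools have precedents. Martingales along the last part of an exchangeable sample are used in \cite{ACSZ}. Comparing a sample with an enlarged one is the device behind the lower bounds and exact laws of \cite{GC22,CG23,Cal26a}, and leave-one-out counts go back at least to Efron \cite{Efron}. Helly's theorem is used as in \cite{CC05}, and Lemma~\ref{lem:geometry}(ii) is a relative of the Helly-type theorems for dimension in \cite{Kat}. To our knowledge, the treatment of growing solution sets is new in both directions of the estimate.

\subsection{Paper organization}
Section~\ref{sec:problem} states the results, and \S\ref{sec:scenario} proves Theorem~\ref{th:main}. In \S\ref{sec:pseudo} we construct cutting subsamples and prove Theorem~\ref{th:two}. The examples and lower bounds, all drawn from one family of games, are in \S\ref{sec:games}.

\subsection{Notation}
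We write $\aff$, $\conv$, $\relint$ and $\bdry$ for affine hull, convex hull, relative interior and boundary, $\col(\cdot)$ for a stacked vector, and $a_+=\max\{a,0\}$. Also, $\binom ab=0$ for integers $0\le a<b$. The mapping $F$ is pseudomonotone if $(y-x)^\top F(x)\ge0$ implies $(y-x)^\top F(y)\ge 0$ for all $x,y\in\X$. We use Helly's theorem in this form: a finite family of convex subsets of $\R^k$ with empty intersection has a subfamily of at most $k+1$ members with empty intersection.

\section{Problem statement and main results}\label{sec:problem}
As in \cite{FMG}, all events and random quantities are assumed measurable.

\subsection{Background on VIs}
For a convex set $\mc Y\subseteq\X$, let $\SOL(\mc Y)$ be the solution set of VI$(\mc Y,F)$. Define also the closed convex \emph{Minty set}
\[
\mc M(\mc Y)\coloneqq\{x\in\R^n\mid (y-x)^\top F(y)\ge0\ \text{ for all } y\in\mc Y\}.
\]
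The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $\X$ be convex.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\mc Y'\subseteq\mc Y$, then $\SOL(\mc Y)\cap\mc Y'\subseteq\SOL(\mc Y')$.
\item If $\mc Y_1,\dots,\mc Y_K$ are convex and $x\in\SOL(\X\cap\bigcap_{j}\mc Y_j)$, then $x\in\SOL(\X\cap\bigcap_{j\in B}\mc Y_j)$ for some index set $B$ with $|B|\le n$.
\item If $F$ is continuous and pseudomonotone, and $\mc Y$ is nonempty, compact and convex, then $\SOL(\mc Y)=\mc Y\cap\mc M(\mc Y)$, and this set is nonempty, compact and convex.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate from \eqref{eq:VI}. For (ii), let $K>n$ and apply Helly's theorem to $\{y\mid (y-x)^\top F(x)<0\}$ and the sets $\X\cap\mc Y_j$. The subfamily obtained includes the first set, since all the others contain $x$. In (iii), existence is \cite[Cor.~2.2.5]{FP} and the inclusion $\subseteq$ is pseudomonotonicity. For the converse, test the Minty inequality at $x+\theta(y-x)$, divide by $\theta$ and let $\theta\downarrow0$.
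\end{proof}

\subsection{Uncertain VIs and scenario-based formulation}
Let $(\Delta,\mc D,\PP)$ be a probability space, and let $\delta_K=(\delta^{(1)},\dots,\delta^{(K)})$, $K\ge1$, be drawn from $\PP^K$. Put $\K\coloneqq\{1,\dots,K\}$ and $\X_j\coloneqq\X_{\delta^{(j)}}$. For $J\subseteq\K$, put
\[
\X_J\coloneqq\X\cap\bigcap_{j\in J}\X_j,\qquad \Omega_J\coloneqq\SOL(\X_J).
\]
Thus $\Omega_{\delta_K}=\Omega_\K$, and $I\subseteq\K$ is a support subsample when $\Omega_I=\Omega_\K$.

\begin{standing}
The set $\X$ is compact and convex, each $\X_\delta$ is closed and convex, and $\X_\K\ne\emptyset$ for every multisample of any size.
\end{standing}
This is the first standing assumption of \cite{FMG}, after replacing $\X_\delta$ with $\X\cap\X_\delta$ if necessary. Their assumption on affine hulls is never used. The next one is imposed only where stated.
\begin{assumption}\label{ass:pm}
$F$ is continuous and pseudomonotone on $\X$.
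\end{assumption}

\subsection{Robustness certificates for non-nested solution sets}
The violation probability of a set $\mc Q\subseteq\X$ is
\[
V(\mc Q)\coloneqq\PP\{\delta\in\Delta\mid\mc Q\not\subseteq\X_\delta\}.
\]
By Lemma~\ref{lem:basic}(i), $V(\Omega_\K)$ is exactly the probability that some solution stops being a solution when a new scenario is added. This is the quantity certified in \cite{FMG}.

\begin{definition}[Cutting Subsample]\label{def:cut}
A set $C\subseteq\K$ is a \emph{cutting subsample} if $\Omega_J\subseteq\Omega_\K$ whenever $C\subseteq J\subseteq\K$. Its \emph{order} is the least integer $r\ge0$ such that each $x\in\Omega_\K$ belongs to $\Omega_{C\cup B}$ for some $B\subseteq\K\setminus C$, depending on $x$, with $|B|\le r$.
\end{definition}
A cutting subsample need not reproduce the solution set. By Lemma~\ref{lem:basic}, its order never exceeds $\min\{n,K-|C|\}$.

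\begin{theorem}\label{th:main}
Fix $\beta\in(0,1)$ and weights $w_0,\dots,w_{K-1}\ge0$ with sum $\beta$. For integers $c,r\ge0$ with $c+r\le K$, let $\rho_t\coloneqq\binom{t-c}{r}/\binom{K-c}{r}$ and
\begin{equation}\label{eq:eta}
\Psi_{c,r}(v)\coloneqq\sum_{m=c}^{K-1}w_m\frac{\binom mc}{\binom Kc}\prod_{t=m}^{K-1}\frac1{1-\rho_tv},
\qquad
\eta(c,r)\coloneqq\sup\{v\in[0,1)\mid\Psi_{c,r}(v)\le1\}.
\end{equation}
For every mapping $F$ and every distribution $\PP$, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
V(\Omega_\K)\le\eta(c,r)
\end{equation}
holds simultaneously for all cutting subsamples, where $c$ is the cardinality and $r$ the order. For the uniform weights $w_m=\beta/K$,
\begin{equation}\label{eq:explicit}
\eta(c,r)\le\frac{c+1+\sqrt{2(r+1)(c+1)L}+2(r+1)L}{K+1},\qquad L\coloneqq\ln\frac{\mathrm e\,(c+1)}\beta .
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:explicit} increases with $c$ and $r$, so upper bounds on these two numbers suffice. Our second result supplies such bounds and shows that they are accurate. It concerns constraints that cut the solution set or just reach it.

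\begin{definition}[Hitting Probability and Leave-One-Out Count]
A closed convex set $\mc Y$ \emph{hits} a nonempty set $\mc Q$ if $\mc Y$ contains no neighbourhood of $\mc Q$ in $\aff(\mc Q)$. Put
\[
W(\mc Q)\coloneqq\PP\{\delta\mid\X_\delta\text{ hits }\mc Q\},\qquad
T\coloneqq\{j\in\K\mid\X_j\text{ hits }\Omega_{\K\setminus\{j\}}\},\qquad \ell_K\coloneqq|T| .
\]
\end{definition}
A set that hits $\mc Q$ also hits every superset of $\mc Q$. A constraint containing $\aff(\mc Q)$ does not hit $\mc Q$, even if it is active at every point of $\mc Q$. Moreover $V\le W$, and $W-V$ is the probability of a \emph{tie}, in which $\X_\delta$ both contains and hits the set.

\begin{theorem}\label{th:two}
Let Assumption~\ref{ass:pm} hold, fix $\beta\in(0,1)$, and put $\kappa_K\coloneqq n-\dim\Omega_\K$. For every distribution $\PP$, with probability at least $1-\beta$,
\begin{equation}\label{eq:two}
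\Big|W(\Omega_\K)-\frac{\ell_K}K\Big|\le\frac{\sqrt{2(\kappa_K+1)\ell_K\Lambda}+5(\kappa_K+1)\Lambda}{K},
\qquad \Lambda\coloneqq\ln\frac{6(\ell_K+2\kappa_K+1)^4}{\beta}.
\end{equation}
In particular, the upper estimate always applies to $V(\Omega_\K)$, and so does the lower one if ties have probability zero.
\end{theorem}

\section{The scenario approach without nestedness}\label{sec:scenario}
We first prove an abstract bound, then estimate the function $\eta$, and finally prove and discuss Theorem~\ref{th:main}.

\subsection{Decisions whose violations have small witnesses}
Consider a rule that assigns to each finite list of scenarios, regardless of its ordering, a set of rejected scenarios. Let $R_J\subseteq\Delta$ be the set assigned to $(\delta^{(j)})_{j\in J}$. Call a pair $(C,r)$, with $C\subseteq\K$ and $0\le r\le K-|C|$, \emph{admissible} if:
\begin{enumerate}[label=(\alph*)]
\item $\delta^{(j)}\notin R_J$ whenever $C\subseteq J\subseteq\K$ and $j\in\K\setminus J$;
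\item for each $\delta\in R_\K$ there is $B\subseteq\K\setminus C$, with $|B|\le r$, such that $\delta\in R_J$ whenever $C\cup B\subseteq J\subseteq\K$.
\end{enumerate}

\begin{lemma}\label{lem:abstract}
With probability at least $1-\beta$, every admissible pair satisfies $\PP(R_\K)\le\eta(|C|,r)$.
\end{lemma}
\begin{proof}
Discard the null event on which $\PP(R_J)=1$ and $\delta^{(j)}\notin R_J$ for some $J$ and some $j\notin J$. For a permutation $\pi$ of $\K$, let $J_t\coloneqq\{\pi(1),\dots,\pi(t)\}$, and put
\[
Z^\pi_m\coloneqq\prod_{t=m}^{K-1}\frac{\mathbf 1\{\delta^{(\pi(t+1))}\notin R_{J_t}\}}{1-\PP(R_{J_t})},
\qquad
Z\coloneqq\sum_{m=0}^{K-1}\frac{w_m}{K!}\sum_\pi Z_m^\pi ,
\]
with $0/0=0$. Given the scenarios indexed by $J_t$, the factor with index $t$ has conditional mean at most one. Hence $\E Z\le\beta$, and $Z\le1$ with probability at least $1-\beta$.

Fix a multisample with $Z\le1$ and an admissible pair. Let $c=|C|$; we may assume $c<K$, since $\eta(K,0)=1$. Draw $\pi$ uniformly and let $c\le m<K$. The event $C\subseteq J_m$ has probability $\binom mc/\binom Kc$. On this event, by (a), all the indicators in $Z_m^\pi$ equal one, and so all the denominators are positive.

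Conditionally on the same event, for each $t\ge m$ the set $J_t\setminus C$ is a uniform $(t-c)$-subset of $\K\setminus C$. It contains any prescribed set of at most $r$ indices with probability at least $\rho_t$. By (b) and Fubini's theorem,
\[
\E_\pi\big[\PP(R_{J_t})\mid C\subseteq J_m\big]\ge\rho_t\,\PP(R_\K).
\]
The function $(v_t)_t\mapsto\prod_t(1-v_t)^{-1}$ on $[0,1)^{K-m}$ is increasing in each variable, and it is convex because its logarithm is. Jensen's inequality and summation over $m$ give $\Psi_{c,r}(v)\le Z\le1$ for all $v\in[0,1)$ with $v\le\PP(R_\K)$. Therefore $\PP(R_\K)\le\eta(c,r)$.
\end{proof}

\subsection{An explicit violation level}
\begin{lemma}\label{lem:explicit}
For $w_m=\beta/K$, inequality \eqref{eq:explicit} holds.
\end{lemma}
\begin{proof}
The case $c=K$ is trivial, so let $N\coloneqq K-c\ge1$. Take $v\in[0,1)$ with $\Psi_{c,r}(v)\le1$, and put $\lambda\coloneqq(K+1)v$ and $d\coloneqq\lambda-c-1$. Then $d<N$, and we may assume $d>0$. For $c\le M<K$,
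\[
\frac1K\sum_{m=c}^{M}\frac{\binom mc}{\binom Kc}
=\frac{\binom{M+1}{c+1}}{K\binom Kc}
\ge\frac1{c+1}\,\frac{\binom{M+1}{c+1}}{\binom{K+1}{c+1}}
=\frac1{c+1}\prod_{t=M}^{K-1}\frac{t+1-c}{t+2}.
\]
Keeping in \eqref{eq:eta} only the terms $m\le M$ and the factors $t\ge M$, we obtain
\begin{equation}\label{eq:phi}
\sum_{t=M}^{K-1}\ln\phi_t\le\ln\frac{c+1}\beta,\qquad \phi_t\coloneqq\frac{t+1-c}{(t+2)(1-\rho_tv)} .
\end{equation}
This also holds, trivially, for $M=K$.

Write $t=K-i$ with $1\le i\le N$. The number $\rho_t$ is the probability that a uniform $i$-subset of an $N$-set misses $r$ given elements, so $\rho_t\ge1-ri/N$. Also $t+2\ge(K+1)(1-i/N)$. Hence
\[
\ln\phi_t\ge1-\frac1{\phi_t}=\frac{(t+2)\rho_tv-c-1}{N+1-i}\ge\frac{d-(r+1)\lambda i/N}{N},
\]
provided that the last numerator is nonnegative. Choose $M=K-\lfloor Nd/((r+1)\lambda)\rfloor$, which exceeds $c$ because $d<\lambda$. Comparing the sum with an integral, \eqref{eq:phi} yields
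\[
\ln\frac{c+1}{\beta}\ge\frac1N\sum_{i\ge1}\Big(d-\frac{(r+1)\lambda i}N\Big)_+\ge\frac{d^2}{2(r+1)\lambda}-\frac dN .
\]
Since $d<N$, we get $d^2\le2(r+1)L\,(d+c+1)$. Thus $d\le\sqrt{2(r+1)(c+1)L}+2(r+1)L$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} and discussion}
\begin{proof}
Let $R_J\coloneqq\{\delta\mid\Omega_J\not\subseteq\X_\delta\}$, and let $C$ be a cutting subsample of order $r$. If $J\supseteq C$, then $\Omega_J\subseteq\Omega_\K\subseteq\X_j$ for every $j$, which gives (a). If $\delta\in R_\K$, choose $x\in\Omega_\K\setminus\X_\delta$ and a set $B$ for $x$ as in Definition~\ref{def:cut}. By Lemma~\ref{lem:basic}(i), $x\in\Omega_J$ for all $J\supseteq C\cup B$, which gives (b). Lemmas~\ref{lem:abstract} and \ref{lem:explicit} complete the proof.
\end{proof}

Suppose that \eqref{eq:nested} holds. More generally, suppose that the problem is consistent, in the sense that $I\subseteq J$ and $\Omega_I\subseteq\X_J$ imply $\Omega_J=\Omega_I$. Then every support subsample is a cutting subsample of order zero, and \eqref{eq:main} reads $V(\Omega_\K)\le\eta(s_K,0)$.

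This is at least as strong as \eqref{eq:FMG}. Given any $\varepsilon$ as in \eqref{eq:FMG}, take $w_h=\binom Kh(1-\varepsilon(h))^{K-h}$. The term $m=c$ of $\Psi_{c,0}(v)$ equals $[(1-\varepsilon(c))/(1-v)]^{K-c}$. Also $\Psi_{c,0}(c/K)\le\beta$ for $c<K$, because $\binom mc/\binom Kc\le(1-c/K)^{K-m}$. Therefore
\begin{equation}\label{eq:compare}
c/K\le\eta(c,0)\le\varepsilon(c).
\end{equation}
With uniform weights, $\eta(\cdot,0)$ is exactly the function of \cite[Th.~4]{CG23}, which is tight for consistent decisions \cite{PT,Cal26b}.

\begin{remark}
On problems that are not consistent, the least cutting subsample may be smaller or larger than the least support subsample; both cases occur in \S\ref{sec:games}. The bound \eqref{eq:FMG} still holds there, since it is a union bound over subsamples \cite[Th.~1]{CGR}. One may thus always report $\min\{\varepsilon(s_K),\eta(c,r)\}$, computing each term with $\beta/2$. For the even split, this raises $\varepsilon(h)$ by at most $(\ln2)/(K-h)$.
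\end{remark}

\section{The pseudomonotone case: computation of a cutting subsample}\label{sec:pseudo}
Assumption~\ref{ass:pm} is in force in this section. For a given multisample, write $\Omega\coloneqq\Omega_\K$, $\kappa\coloneqq\kappa_K$ and $\mc M\coloneqq\mc M(\X_\K)$, and fix $x_0\in\relint(\Omega)$. Minty sets grow when the feasible set shrinks, so Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:minty}
\Omega=\mc M\cap\X_\K,\qquad\Omega_J\subseteq\mc M\cap\X_J\quad\text{for all }J\subseteq\K .
\end{equation}

\subsection{Cutting subsample computation}
The next lemma replaces the affine hull assumption of \cite{FMG}. It shows that $2\kappa$ scenarios always suffice to confine the solutions to $\aff(\Omega)$.

\begin{lemma}\label{lem:geometry}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $I\subseteq\K$ and $x\in\Omega\cap\Omega_I$, then $x\in\Omega_B$ for some $B\subseteq I$ with $|B|\le\kappa$.
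\item There is $A\subseteq\K$, with $|A|\le2\kappa$, such that $x_0\in\Omega_A$ and $\mc M\cap\X_A\subseteq\aff(\Omega)$. Consequently, $x_0\in\Omega_J\subseteq\aff(\Omega)$ whenever $A\subseteq J\subseteq\K$.
\item Let $\mc Y\supseteq\Omega$ be closed and convex, and let $\mc Q$ be convex with $x_0\in\mc Q\subseteq\aff(\Omega)$. If $\mc Y$ hits $\mc Q$, then it hits $\{x_0,x\}$ for some $x\in\mc Q\cap\mc Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Translate so that $x_0=0$. Let $\mc E$ be the orthogonal complement of $\aff(\Omega)$, which has dimension $\kappa$. We use two observations.
\begin{enumerate}[label=(O\arabic*)]
\item If a convex set contains $\Omega$ and a point $a+e$, with $a\in\aff(\Omega)$ and $e\in\mc E$, then it contains a positive multiple of $e$. Indeed, $-\theta a\in\Omega$ for small $\theta>0$, and $\theta e/(1+\theta)$ is a convex combination of $a+e$ and $-\theta a$.
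\item If a convex set $\mc G\subseteq\mc E$ misses $\X_I$, then it misses $\X_B$ for some $B\subseteq I$ with $|B|\le\kappa$. This is Helly's theorem in $\mc E$, applied to $\mc G$ and to the sets $\mc E\cap\X\cap\X_j$, which all contain $0$.
\end{enumerate}

(i) For $x,y\in\Omega$ we have $(y-x)^\top F(x)\ge0$ and $(x-y)^\top F(y)\ge0$. Pseudomonotonicity turns the second inequality into $(x-y)^\top F(x)\ge0$. Hence $F(x)\in\mc E$ for all $x\in\Omega$. Put $\mc H_x\coloneqq\{e\in\mc E\mid e^\top F(x)<0\}$. By (O1), a point $x\in\Omega$ belongs to $\Omega_B$ if and only if $\mc H_x$ misses $\X_B$. Now apply (O2).

(ii) Split $\mc E\setminus\{0\}$ into two convex sets $\mc E^+$ and $\mc E^-$, according to the sign of the first nonzero coordinate. Put $\mc G^\pm\coloneqq\mc H_0\cup(\mc M\cap\mc E^\pm)$. Since $0\in\X_\K$, every $x\in\mc M$ satisfies $x^\top F(0)\le0$. An open segment joining $\mc H_0$ to $\mc M\cap\mc E^\pm$ therefore lies in $\mc H_0$, so both sets $\mc G^\pm$ are convex. They miss $\X_\K$, because $0\in\Omega$ and by \eqref{eq:minty}.

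Two applications of (O2) give $A$, with $|A|\le2\kappa$, such that $\X_A$ misses $\mc G^+\cup\mc G^-$. As $\X_A$ misses $\mc H_0$, we have $0\in\Omega_A$. The convex set $\mc M\cap\X_A$ contains $\Omega$ and meets $\mc E$ only at $0$, so it lies in $\aff(\Omega)$ by (O1). The last assertion follows from Lemma~\ref{lem:basic}(i) and \eqref{eq:minty}.

(iii) Let $\mc O$ be the interior of $\mc Y\cap\aff(\Omega)$ in $\aff(\Omega)$. Then $x_0\in\mc O$, and $\mc Q\not\subseteq\mc O$ because $\mc Y$ hits $\mc Q$. A segment from $x_0$ to a point of $\mc Q\setminus\mc O$ contains a relative boundary point $x$ of $\mc Y\cap\aff(\Omega)$. This point lies in $\mc Q\cap\mc Y$ and differs from $x_0$. By the line segment principle \cite[Th.~6.1]{Rock}, no point beyond $x$ on the ray from $x_0$ belongs to $\mc Y$. Thus $\mc Y$ hits $\{x_0,x\}$.
\end{proof}

Fix a set $A$ as in (ii). For $j\in T\setminus A$, part (iii) applies to $\mc Y=\X_j$ and $\mc Q=\Omega_{\K\setminus\{j\}}$. The resulting point lies in $\Omega$ by Lemma~\ref{lem:basic}(i). Using part (i), we obtain $x_j$ and $B_j$ such that
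\begin{equation}\label{eq:witness}
B_j\subseteq\K\setminus\{j\},\qquad|B_j|\le\kappa,\qquad x_j\in\Omega\cap\Omega_{B_j},\qquad\X_j\text{ hits }\{x_0,x_j\}.
\end{equation}

\begin{proposition}\label{prop:cutting}
Every cutting subsample has order at most $\kappa$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $T\cup A$ is a cutting subsample, of cardinality at most $\ell_K+2\kappa$.
\item If $\Omega$ is a polytope with $f$ facets ($f=0$ for a point), some cutting subsample has cardinality at most $f+2\kappa$.
\item If $W(\Omega_J)=V(\Omega_J)$ almost surely for all $J\subseteq\K$, then almost surely $I\cup A$ is a cutting subsample of order zero for every support subsample $I$.
\item The set $\{j\mid\bdry(\X_j)\cap\Omega\neq\emptyset\}$ is a cutting subsample of order zero.
\end{enumerate}
\end{proposition}
\begin{proof}
The bound on the order follows from Lemmas~\ref{lem:geometry}(i) and \ref{lem:basic}(i).

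(i) Let $J\supseteq T\cup A$. By Lemma~\ref{lem:basic}(i), it is enough to show that $\Omega_J\subseteq\X_\K$. Suppose that $y\in\Omega_J\setminus\X_\K$. The segment $[x_0,y]$ lies in $\Omega_J\subseteq\aff(\Omega)$. Its intersection with $\X_\K$ is a segment $[x_0,x]$, where $x\ne y$, and $x\neq x_0$ because $x_0\in\relint(\Omega)$. Some $j\notin J$ satisfies $\X_j\cap[x_0,y]=[x_0,x]$, so $\X_j$ hits $\{x_0,x\}$. Both points lie in $\Omega_J\cap\X_\K\subseteq\Omega_{\K\setminus\{j\}}$. Hence $j\in T\subseteq J$, a contradiction.

(ii) Work in $\aff(\Omega)$, where $\Omega$ is the intersection of $\mc M\cap\X_A$ with the sets $\X_j\cap\aff(\Omega)$. A point in the relative interior of a facet is a boundary point of one of these finitely many sets. A hyperplane supporting that set at that point also supports $\Omega$, so it is the hyperplane of the facet. Adding to $A$ at most one index per facet thus gives a set $C$ with $\mc M\cap\X_C=\Omega$. By \eqref{eq:minty}, $C$ is a cutting subsample.

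(iii) By independence, almost surely there are no $I$ and $j\notin I$ for which $\X_j$ both contains and hits $\Omega_I$. If $\Omega_I=\Omega$, then \eqref{eq:witness} forces $T\setminus A\subseteq I$. Hence $I\cup A$ contains $T\cup A$ and is a cutting subsample. Its order is zero by Lemma~\ref{lem:basic}(i).

(iv) If $J$ contains the given set, then $\X_J$ and $\X_\K$ coincide on an open set $\mc O\supseteq\Omega$. On a convex set, condition \eqref{eq:VI} need only be tested near $x^\star$, so $\Omega_J\cap\mc O=\Omega$. Thus $\Omega$ is a nonempty, open and closed subset of the connected set $\Omega_J$, and the two are equal.
\end{proof}

Part (ii) and \eqref{eq:explicit} give a certificate of order $1/K$ from the shape of the solution set alone. Part (iii) shows that, in the absence of ties, $\varepsilon(s_K)$ can be replaced by $\eta(s,0)$ for some $s\le s_K+2\kappa$. The set in (iv) is the one that \cite[Alg.~1]{FMG} aims to enumerate, and for it the bound could also be deduced from \cite{CG23}. It includes every scenario that is active on $\Omega$, however, and it is all of $\K$ in Example~\ref{ex:growth} below.

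\begin{remark}
Computing $\ell_K$ takes $K$ tests, each on the solution set of one VI with a convex domain, and the set $A$ need not be found. An affine inequality $a^\top x\le b$ hits a compact convex set $\mc Q$ exactly when $\max_{\mc Q}a^\top x>b$ or $\max_{\mc Q}a^\top x=b>\min_{\mc Q}a^\top x$. The cost of these tests depends on $F$, and we make no claim about it.
\end{remark}

\subsection{Proof of Theorem~\ref{th:two}}
\begin{proof}
We show that each side of \eqref{eq:two} fails with probability at most $\beta/2$.

\emph{Upper estimate.} Let $R_J\coloneqq\{\delta\mid\X_\delta\text{ hits }\Omega_J\}$, $C\coloneqq T\cup A$ and $r\coloneqq\min\{\kappa,K-|C|\}$. We check that $(C,r)$ is admissible. If $J\supseteq C$ and $j\notin J$, then $\Omega_J\subseteq\Omega_{\K\setminus\{j\}}$ by Proposition~\ref{prop:cutting}(i) and Lemma~\ref{lem:basic}(i). As $j\notin T$, the set $\X_j$ hits neither, which gives (a).

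If $\X_\delta$ hits $\Omega$, then it hits $\{x_0,x\}$ for some $x\in\Omega$. Take $x\in\Omega\setminus\X_\delta$ if there is such a point, and use Lemma~\ref{lem:geometry}(iii) otherwise. Choose $B$ with $|B|\le\kappa$ and $x\in\Omega_B$. Then $\{x_0,x\}\subseteq\Omega_J$ for all $J\supseteq C\cup B$, so (b) holds with $B\setminus C$.

Apply Lemmas~\ref{lem:abstract} and \ref{lem:explicit} with $\beta/2$. Since $|C|\le\ell_K+2\kappa$ and $\ln(2\mathrm e(|C|+1)/\beta)\le\Lambda$, we obtain
\[
KW(\Omega)\le\ell_K+\sqrt{2(\kappa+1)\ell_K\Lambda}+(\kappa+1)\big(2+2\sqrt\Lambda+2\Lambda\big).
\]
The last bracket is at most $5\Lambda$, because $\Lambda\ge\ln6$.

\emph{Lower estimate: a counting inequality.} Now let $\ell$ and $\kappa$ be fixed integers with $0\le2\kappa<\ell\le K$. Put $a\coloneqq\ell-2\kappa$, and let $E$ be the event $\{\ell_K=\ell,\ \kappa_K=\kappa\}$. Take integers $q\ge0$ and $t\ge1$ with $(\kappa+1)(t-1)<a$. We claim that
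\begin{equation}\label{eq:count}
\E\big[\mathbf 1_E\,(1-W(\Omega_\K))^q\big]\le\frac{\binom Kt}{\nu\binom{q+t}t},
\qquad\nu\coloneqq\frac1{t!}\prod_{i=0}^{t-1}\big(a-(\kappa+1)i\big).
\end{equation}
Draw $K+q$ scenarios. Call a set $J$ of $K$ indices \emph{good} if the multisample indexed by $J$ belongs to $E$ and no scenario outside $J$ hits $\Omega_J$. The expected number of good sets is $\binom{K+q}K$ times the left-hand side of \eqref{eq:count}.

Fix a good $J$, and construct $T$, $x_0$, $A$, $x_j$ and $B_j$ for the multisample indexed by $J$. For each $j\in T\setminus A$,
\begin{equation}\label{eq:force}
\text{every good set $J'$ that contains $A\cup B_j$ also contains $j$.}
\end{equation}
Indeed, $x_0$ and $x_j$ lie in $\Omega_J$, so they satisfy all $K+q$ constraints. By Lemma~\ref{lem:basic}(i), both lie in $\Omega_{J'}$. Hence $\X_j$ hits $\Omega_{J'}$ by \eqref{eq:witness}, and $j\in J'$ because $J'$ is good.

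Choose $j_1,\dots,j_t\in T\setminus A$ successively, with $j_i\notin\bigcup_{h<i}(\{j_h\}\cup B_{j_h})$. There are at least $a-(\kappa+1)(i-1)$ choices at step $i$, so at least $\nu$ different sets $D=\{j_1,\dots,j_t\}$ arise. For each of them, $B_{j_i}\cap D\subseteq\{j_1,\dots,j_{i-1}\}$. By \eqref{eq:force}, a good set containing $J\setminus D$ contains $j_1$, then $j_2$, and so on. Having $K$ elements, it equals $J$.

Different pairs $(J,D)$ therefore give different sets $J\setminus D$, and there are at most $\binom{K+q}{K-t}/\nu$ good sets. Since $\binom{K+q}{K-t}/\binom{K+q}K=\binom Kt/\binom{q+t}t$, this proves \eqref{eq:count}.

\emph{Lower estimate: choice of parameters.} Evaluate $\Lambda$ at $(\ell,\kappa)$, and put $d\coloneqq\sqrt{2(\kappa+1)a\Lambda}$ and $v\coloneqq(a-d)/K$. We bound the probability of $E\cap\{W(\Omega_\K)<v\}$. This event is empty unless $d<a$, so assume $d<a$. Take $t\coloneqq\lceil d/(\kappa+1)\rceil$, which satisfies $t\le\ell$ and $(\kappa+1)(t-1)<d$.

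The numbers $\binom{q+t}t(1-v)^qv^{t+1}$, $q\ge0$, form a negative binomial law under which $q+1$ has mean at most $(t+1)/v$. By Markov's inequality, the values with $q+1\le2(t+1)/v$ carry at least half of the mass. One of them thus satisfies $\binom{q+t}t(1-v)^qv^t\ge1/(4(t+1))$. For this $q$, inequality \eqref{eq:count} gives
\begin{align*}
\PP^K\big(E\cap\{W(\Omega_\K)<v\}\big)
&\le4(t+1)\prod_{i=0}^{t-1}\frac{a-d}{a-(\kappa+1)i}
\le4(t+1)\exp\Big(-\sum_{i=0}^{t-1}\frac{d-(\kappa+1)i}a\Big)\\
&\le4(\ell+1)\exp\Big(-\frac{d^2}{2(\kappa+1)a}\Big)\le\frac{2\beta}{3(\ell+1)^3}.
\end{align*}
For each $\ell$ there are at most $\ell$ values of $\kappa$, so these probabilities sum to at most $\frac23\beta\sum_{\ell\ge1}(\ell+1)^{-2}<\beta/2$. Outside the union of these events,
\[
KW(\Omega_\K)\ge\ell_K-2\kappa_K-\sqrt{2(\kappa_K+1)\ell_K\Lambda},
\]
where the case $\ell_K\le2\kappa_K$ is trivial. This implies the lower estimate in \eqref{eq:two}.
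\end{proof}

\section{Application to robust game theory}\label{sec:games}
We now describe zero-sum games whose equilibrium sets are explicit. They satisfy all the standing assumptions of \cite{FMG}, and they have affine constraints.

\subsection{Uncertain zero-sum games and scenario-based formulation}
Fix an integer $p\ge0$. One player chooses $u\in[-2,2]^2$ to minimize $z^\top\iota(u)$, where $\iota(u)\coloneqq\col(u,\mathbf 0_p,1)$. The other chooses $z\in[-1,1]^{p+3}$ to maximize it. The game mapping $F(u,z)=\col(z_1,z_2,-\iota(u))$ is affine with skew-symmetric linear part, hence monotone, and $n=p+5$.

There are two kinds of constraints. A \emph{cut} is an inequality $e^\top u\le\tau$, with $\|e\|=1$ and $\tau\ge1/2$. A \emph{generator} $\gamma\in\R^{p+2}$ stands for the inequality $z^\top\col(\gamma,1)\le0$. The set $\X$ is given by the two boxes and by a finite set $\Gamma_0$ of generators whose convex hull has $0$ in its interior. Each scenario adds finitely many cuts and generators. For a subsample $J$, let $\mc U_J$ be the feasible set of the first player, and let $\Gamma_J\supseteq\Gamma_0$ be the set of generators present.

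\begin{lemma}\label{lem:game}
For every $J$,
\[
\Omega_J=\{u\in\mc U_J\mid\col(u,\mathbf 0_p)\in\conv(\Gamma_J)\}\times\{\mathbf 0\}.
\]
In particular, $\aff(\Omega_J)=\R^2\times\{\mathbf 0\}$ for all $J$, and $\kappa_K=p+3$.
\end{lemma}
\begin{proof}
The feasible set is a product, so the solutions are the saddle points. The vector $\iota(0)$ is interior to the cone generated by $\{\col(\gamma,1)\}_{\gamma\in\Gamma_J}$. Hence $z^\top\iota(0)<0$ for every feasible $z\ne0$. Since $0$ is feasible for each player, a saddle point satisfies $0\le z^\top\iota(u)\le z^\top\iota(0)$, and so $z=0$. A feasible pair $(u,0)$ is a saddle point if and only if $z^\top\iota(u)\le0$ for all feasible $z$. By Farkas' lemma, this means that $\iota(u)$ lies in the cone above. Finally, the resulting set of points $u$ contains a neighbourhood of $0$.
\end{proof}

\begin{example}\label{ex:growth}
Let $p=0$ and $\Gamma_0=\{(\pm\frac12,0),(0,\pm\frac12)\}$. Each scenario consists of a generator $\gamma$, uniform on the unit circle, and an independent cut $u_1\le\tau$, with $\tau$ uniform on $[\frac12,\frac34]$.

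With probability $2/3$, a scenario has $\gamma_1\le\frac12$. It then creates the equilibrium $(\gamma,\mathbf 0)$, which almost surely is not an equilibrium without it. Thus \eqref{eq:nested} fails. (The proof of \cite[Lemma~4]{FMG} restricts attention to the affine hull of the solution set, but the test points $y$ in \eqref{eq:VI} need not lie there.)

Every such scenario belongs to every support subsample, so $s_K\ge(\frac23-o(1))K$ almost surely. By \eqref{eq:compare}, both $\varepsilon(s_K)$ and the Campi--Garatti function at $s_K$ are at least $\frac23-o(1)$. On the other hand, the scenario with the smallest $\tau$ is by itself a cutting subsample, of order at most $3$. For $K=10^4$ and $\beta=10^{-6}$, inequality \eqref{eq:explicit} certifies $V(\Omega_\K)<0.015$.
\end{example}

\subsection{Case study: sharpness of the certificates}
We first show that the change of complexity in Theorem~\ref{th:main} is necessary. Limits below are taken as $K\to\infty$.

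\begin{proposition}\label{prop:log}
For every $\mu>0$ there are games as above, one for each large $K$, with $n=5$ and one inequality per scenario, such that the least size $s_K$ of a support subsample converges in law to $\mathrm{Poisson}(\mu)$ and, with probability tending to one,
\[
V(\Omega_\K)=(1-o(1))\,\frac{s_K\ln K}K .
\]
\end{proposition}
\begin{proof}
Let $p=0$ and $h\coloneqq\lfloor K/\ln^2K\rfloor$. Let $e_1,\dots,e_h$ be the vertices of a regular polygon inscribed in the unit circle. Choose $\tau\in(\frac12,1)$ so close to $1$ that the cuts $e_\alpha^\top u\le\tau$ remove disjoint triangular corners from the polygon. Let $\Gamma_0$ be the vertex set of the polygon with all corners removed. There are $2h$ possible scenarios: each cut has probability $\theta\coloneqq\ln(h/\mu)/K$, and each generator $e_\alpha$ has probability $(1-h\theta)/h$.

Since $h\theta\to0$, the probability that some generator is not drawn is at most $h\exp(-K(1-h\theta)/h)\to0$. Let $U$ index the cuts that are not drawn. The $j$-th factorial moment of $|U|$ is $h(h-1)\cdots(h-j+1)(1-j\theta)^K\to\mu^j$, so $|U|$ converges in law to $\mathrm{Poisson}(\mu)$.

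When all generators are drawn, Lemma~\ref{lem:game} gives $\Omega_\K=\conv(\Gamma_0\cup\{e_\alpha\}_{\alpha\in U})\times\{\mathbf 0\}$. One copy of each generator $e_\alpha$, $\alpha\in U$, reproduces this set, and each of them is needed. Hence $s_K=|U|$ and $V(\Omega_\K)=|U|\theta$, where $K\theta=(1-o(1))\ln K$.
\end{proof}

On these games, any certificate that is $O(1/K)$ for each fixed value of $s_K$ fails with probability tending to $1-\mathrm e^{-\mu}$. This includes the Campi--Garatti function. We turn next to the error terms in \eqref{eq:explicit} and \eqref{eq:two}.

\begin{proposition}\label{prop:sharp}
Fix $\kappa\ge3$ and $\mu>0$, and put $g\coloneqq\kappa-1$. There are games as above, one for each $K$, with $\kappa_K=\kappa$, and random integers $Y_K$ converging in law to $\mathrm{Poisson}(\mu)$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item some cutting subsample has cardinality $gY_K$, and $\PP^K\{\ell_K=gY_K\}\to1$;
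\item $KV(\Omega_\K)$ and $KW(\Omega_\K)$ converge in probability to $g\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $p\coloneqq\kappa-3$, $N\coloneqq\lceil(K^g/(\mu g^g))^{1/(g-1)}\rceil$, $h\coloneqq gN$ and $\theta\coloneqq K/h$. Then $N\theta^g\to\mu$ and $\theta\to0$. Take distinct unit vectors $e_1,\dots,e_h\in\R^2$, and the vertices $\sigma_1,\dots,\sigma_{g-1}$ of a simplex in $\R^p$ with barycentre $0$ (a single point if $p=0$). Let $\Gamma_0$ consist of the coordinate vectors of $\R^{p+2}$ multiplied by $\pm\frac12$.

There are $h$ equally likely scenarios, divided into $N$ groups of size $g$. Scenario $\alpha$ carries the cut $e_\alpha^\top u\le\tau$. The $g-1$ generators $\col(e_\alpha,\sigma_i)$ are given, one each, to the other members of its group.

If all these other members occur in $J$, then $\col(e_\alpha,\mathbf 0_p)\in\conv(\Gamma_J)$. Otherwise, the maximum of $e_\alpha^\top u$ over the compact set $\{u\mid\col(u,\mathbf 0_p)\in\conv(\Gamma_J)\}$ is less than $1$. Indeed, the value $1$ requires a convex combination of the generators $\col(e_\alpha,\sigma_i)$ alone, and no proper subset of the $\sigma_i$ has $0$ in its convex hull. Choose $\tau\in(\frac12,1)$ larger than all these finitely many maxima and all the products $e_\alpha^\top e_{\alpha'}$, $\alpha\ne\alpha'$.

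By Lemma~\ref{lem:game}, scenario $\alpha$ hits $\Omega_J$ exactly when all the other members of its group occur in $J$. It excludes a point of $\Omega_J$ exactly when, in addition, $\alpha$ does not occur in $J$. Let $Y_K$ be the number of groups that are drawn completely, and $Y'_K$ the number with exactly one member missing. Then
\[
KV(\Omega_\K)=\theta Y_K',\qquad KW(\Omega_\K)=\theta\,(Y_K'+gY_K).
\]
One draw of each member of each complete group forms a cutting subsample, and $\ell_K$ is the number of draws that fall in complete groups. Thus $\ell_K=gY_K$ unless a complete group has a repeated member. This has probability at most $Ng\theta^{g+1}\to0$.

For fixed $i$ and $i'$, the probability that $i$ given scenarios are drawn and $i'$ other given ones are not is $(1+o(1))\theta^i$. It is at most $\theta^i$, and at least $K(K-1)\cdots(K-i+1)\,h^{-i}(1-(i+i')/h)^{K-i}$. Hence the $j$-th factorial moment of $Y_K$ tends to $\mu^j$, which gives the Poisson limit. Likewise, $\E Y_K'\sim g\mu/\theta\to\infty$ and $\E[Y_K'(Y_K'-1)]\sim(\E Y_K')^2$. Chebyshev's inequality gives $\theta Y_K'\to g\mu$ in probability, and (ii) follows.
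\end{proof}

Let $\tilde\eta_K(c)$ be any certificate, nondecreasing in $c$, that is valid with confidence $1-\beta$ for cutting subsamples of order at most $\kappa$. By Proposition~\ref{prop:sharp}, $\liminf_KK\tilde\eta_K(gj)\ge g\mu$ whenever a $\mathrm{Poisson}(\mu)$ variable is at most $j$ with probability greater than $\beta$. Taking $j=0$, and then letting $c=gj\to\infty$, gives
\[
\liminf_KK\tilde\eta_K(0)\ge(\kappa-1)\ln\frac1\beta,\qquad
\liminf_KK\tilde\eta_K(c)\ge c+(z_\beta-o(1))\sqrt{(\kappa-1)c}.
\]
Here $z_\beta$ is the upper $\beta$-quantile of the standard normal law, and $z_\beta\sim\sqrt{2\ln(1/\beta)}$ as $\beta\to0$. The same argument applies with $\ell_K$ in place of $c$. For $\kappa\ge3$ and small $\beta$, both error terms in \eqref{eq:explicit} and \eqref{eq:two} are therefore necessary, up to absolute constants and the logarithm of the complexity inside $L$ and $\Lambda$.

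\section{Concluding remarks}
The solution set of a scenario VI can be certified without being reproduced. It is enough to count the scenarios that cut it, while those that create solutions affect only the error terms. This removes the factor $\ln K$, the affine hull assumption and the assumptions on $F$ from the certificate of \cite{FMG}. Under pseudomonotonicity, a leave-one-out count also gives a two-sided estimate.

Two questions remain open. We do not know whether $\eta(c,r)$ is exactly tight at finite $K$ for $r\ge1$, as it is for $r=0$. In addition, our proofs rely on Lemma~\ref{lem:basic}(i), so scenarios that also modify the mapping $F$ would need a different argument.

\end{document}
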